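\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fm}{\underline{f}}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Exact Minimum-Violation Reinforcement Learning with Soft Temporal Logic Constraints Using a Hindsight Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

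\begin{abstract}
This paper studies reinforcement learning (RL) in an unknown Markov decision process (MDP) under a linear temporal logic (LTL) task that may be infeasible. Cai, Xiao, Li and Kan designed a reward whose optimal policies meet the acceptance condition of a relaxed product MDP, and left open a guarantee that also covers the violation of the task. We give an exact one. From a B\"uchi automaton with $n$ states we build a hindsight automaton with $2^{O(n\log n)}$ states and a discounted reward with one tuning parameter. In every finite MDP, once the parameter is small, every optimal deterministic memoryless policy on the product 1) maximizes the probability of satisfying the original task and 2) subject to this, minimizes the expected violation. Violation is measured against the best repair of the whole trace: errors are counted up to a fixed cap, and by their long-run rate beyond it. We also prove that $2^{\Omega(n\log n)}$ states are necessary, even for deterministic safety automata and inverse-polynomial accuracy. Hence no reward on the relaxed product can give this guarantee.
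\end{abstract}

\section{INTRODUCTION}

Linear temporal logic (LTL) is a standard language for robot missions, and Markov decision processes (MDPs) are a standard model of uncertain motion and surroundings. In an unknown environment a mission may turn out to be impossible. The robot should then come as close to it as it can.

Reinforcement learning (RL) can find such behavior if closeness is expressed as a reward. Cai, Xiao, Li and Kan~\cite{Cai21} do this with a relaxed product MDP. At each step the agent picks an automaton transition, pays the Hamming distance from the observed label to a label that enables it, and is rewarded at accepting states. Their main theorem~\cite[Thm.~2]{Cai21} states that optimizing the return yields a policy that meets the acceptance condition of the relaxed product, when the weights and discount factor are chosen in terms of the MDP. It bounds neither the probability of satisfying the task nor the violation, and a joint guarantee is left open~\cite[Remark~2]{Cai21}.

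\textbf{Related Works: }
For hard constraints, the rewards of \cite{Hahn19,Bozkurt20} maximize the satisfaction probability for suitable parameters, and \cite{Le24,Pala26} learn optimal policies in the limit. They treat all failing traces alike. Lexicographic RL adds a second objective, which is $\omega$-regular or is given by step rewards \cite{Hahn21,Bozkurt21,Hahn23,Kazemi26}. For soft constraints, \cite{CaiTAC} optimizes the average violation per stage on the relaxed product of a known MDP, and \cite{CaiACC} guides learning by a planner. An optimizer on the relaxed product, including a lexicographic one, minimizes the cost of a repair chosen before the future labels are seen. This is only an upper bound on the distance from the trace to the task, and it can rank behaviors wrongly (Example~\ref{ex:wrong}).

The best repair in hindsight has been studied without control. Closest to our construction is the work of Benedikt, Puppis and Riveros~\cite{BPR14}, who compute the worst-case repair cost per character by determinizing the components of a distance automaton. The covering radius of a sofic shift~\cite{MY26} is a related worst-case quantity, and \cite{Dave22} treats $\omega$-regular repair as a game. The hindsight cost is the value of a nondeterministic weighted automaton. For general automata of this kind, expected values are uncomputable already on Markov chains~\cite{MO20}.

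\textbf{Contributions: }
(i) We show that acceptance in the relaxed product holds for every discount factor, with explicit weights that do not depend on the MDP (Proposition~\ref{prop:acc}).
(ii) Our main result is a reward whose optimal policies are exactly optimal, first for satisfaction of the original task and then for violation in hindsight, among all policies of any finite MDP (Theorem~\ref{thm:main}). To our knowledge, no earlier method optimizes the latter exactly, even with a known model.
(iii) For the long-run violation rate alone, we obtain an exact translation to average reward with no tuning parameter (Corollary~\ref{cor:avg}).
(iv) We prove that the size $2^{O(n\log n)}$ of our automaton is optimal up to the constant in the exponent (Theorem~\ref{thm:lower}).

\section{PRELIMINARIES}

\subsection{Probabilistic Labeled MDP}

In a probabilistic labeled MDP the agent observes its state and a random label. Taking the pair as the state, we may assume that labels are deterministic.

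\begin{defn}
An MDP is a tuple $\M=(S,A,p_S,s_0,\Pi,L)$ with finite sets of states $S$, actions $A$ and propositions $\Pi$, transition probabilities $p_S$, initial state $s_0$, and labeling $L:S\to\Sigma=2^\Pi$. The \emph{trace} of a path is $w=w_0w_1\ldots$, where $w_t=L(s_t)$.
\end{defn}

Policies may be randomized and history-dependent. We abbreviate ``deterministic memoryless'' to DM. A policy has \emph{$N$ memory states} if it keeps $\xi_t\in\{1,\ldots,N\}$, draws $a_t$ from a law determined by $(s_t,\xi_t)$, and draws $\xi_{t+1}$ from a law determined by $(s_t,\xi_t,a_t,s_{t+1})$.

\begin{fact}[\cite{Gimbert07}]\label{fact:dm}
Consider a finite MDP with a set of states $G$ and a state cost $e$. For each of the following criteria, some DM policy is optimal among all policies from every state: maximizing the probability of visiting $G$ infinitely often, and minimizing $\E[\liminf_T\frac1T\sum_{t<T}e(s_t)]$.
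\end{fact}

Reaching an absorbing state is a case of the first criterion.

\subsection{LTL, Automata and the Relaxed Product}

Let $\phi$ be a satisfiable LTL formula with language $\Lang\subseteq\Sigma^\omega$. Let $\A=(Q,\Sigma,\delta,q_0,F)$ be a nondeterministic B\"uchi automaton for $\Lang$ with $n$ states. The generalized automata of~\cite{Cai21} take this form after removing $\epsilon$-transitions and adding a counter over the accepting sets. Limit-determinism is not needed.

\begin{fact}[\cite{Safra88}]\label{fact:safra}
An $n$-state B\"uchi automaton has an equivalent complete deterministic Rabin automaton with $2^{O(n\log n)}$ states and $O(n)$ pairs $(E_i,G_i)$. A run of the latter accepts if, for some $i$, it visits $E_i$ finitely often and $G_i$ infinitely often.
\end{fact}

Put $\mathcal X(q,q')=\{\sigma:q'\in\delta(q,\sigma)\}$, and call $(q,q')$ an \emph{edge} if this set is nonempty. A \emph{relaxed run} is any infinite path of edges from $q_0$. It is \emph{accepting} if it visits $F$ infinitely often. Let $\rho(\sigma,\sigma')$ be the number of propositions on which two letters differ, and let $\Dist(\sigma,\mathcal X)=\min_{\sigma'\in\mathcal X}\rho(\sigma,\sigma')$, as in~\cite{Guo15}.

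\begin{defn}[\cite{Cai21}]\label{def:relaxed}
Fix integers $r\ge0$ and $\beta\ge1$. At a state $(s,q)$ of the \emph{relaxed product}, the agent chooses an action of $\M$ and an edge $(q,q')$. It receives $r\one[q\in F]-\beta\Dist(L(s),\mathcal X(q,q'))$.
\end{defn}

In~\cite{Cai21} the distance is also multiplied by the probability of the next label. We omit this factor, which an agent without a model cannot observe. The reward then equals $r-c(L(s),q,q')$, where
\[
c(\sigma,q,q')=\beta\Dist(\sigma,\mathcal X(q,q'))+r\one[q\notin F].
\]
The cost $c$ is an integer between $0$ and $W=\beta|\Pi|+r$.

\section{Problem Statement and Challenge}

The conclusion of \cite[Thm.~2]{Cai21} can be obtained without any knowledge of the MDP.

\begin{prop}\label{prop:acc}
Delete the states of $\A$ from which no path visits $F$ infinitely often. If $\gamma\in(0,1)$ and $r\gamma^{n-1}>\beta|\Pi|n$, then for every $\M$, every $\gamma$-discounted optimal DM policy of the relaxed product has an accepting relaxed run almost surely.
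\end{prop}

\begin{proof}
From any state, the agent can take at most $n-1$ edges to $F$, take one more edge, and repeat. Each such leg has discounted reward at least $r\gamma^{n-1}-\beta|\Pi|n>0$, measured from its start. So the optimal value is positive at every state. In a recurrent class that avoids $F$, a policy has value at most $0$. An optimal policy therefore reaches no such class.
\end{proof}

The difficulty thus lies in the violation, and there are two obstacles. First, the discounted violation of~\cite{Cai21} may have no minimizer. If $\phi=\Box\Diamond\mathtt b$ and $\mathtt b$ never holds, every accepting policy has positive discounted violation, but postponing the repairs makes it arbitrarily small. We therefore do not discount the violation, as in~\cite{CaiTAC}. Second, the relaxed product charges the agent for failing to predict the labels.

\begin{example}\label{ex:wrong}
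Let $\phi=\Box\mathtt a\lor\Box\lnot\mathtt a$, with its three-state automaton in which all states accept. The first two labels are $\mathtt a,\lnot\mathtt a$. The agent then chooses between two actions. Action 1 continues with $\mathtt a^\omega$ or $(\lnot\mathtt a)^\omega$, each with probability $1/2$. Action 2 continues with $(\mathtt a\,\mathtt a\,\mathtt a\,\lnot\mathtt a)^\omega$.

In the relaxed product, the first edge fixes a disjunct. Action 1 then costs $\beta/2$ per step in expectation, while action 2 costs $\beta$ at every fourth step on the branch $\Box\mathtt a$. Action 2 wins for all $r,\beta,\gamma$, and also in the long-run average. Yet its trace needs a quarter of its letters changed, whereas each trace of action 1 needs one letter changed.
\end{example}

We therefore measure the violation on the trace itself.

\begin{defn}\label{def:V}
For $w\in\Sigma^\omega$ let
\begin{align*}
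H(w)&=\inf_{v\in\Lang}\sum_{t\ge0}\rho(w_t,v_t),\\
D(w)&=\inf_{q_0q_1\ldots}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}c(w_t,q_t,q_{t+1}),
\end{align*}
where the second infimum is over accepting relaxed runs. Given an integer cap $C\ge1$, the \emph{violation} of $w$ is
\[
V(w)=\begin{cases}H(w)&\text{if }H(w)<C,\\ C+D(w)&\text{otherwise.}\end{cases}
\]
\end{defn}

Thus $V(w)=0$ exactly when $w\models\phi$. For $r=0$ and $\beta=1$, $D(w)$ is the least long-run rate of errors between $w$ and a word of $\Lang$, and $V=\min(H,C)+D$ does not depend on the automaton. For $r>0$, $D$ also charges for slow progress through $F$, as the reward of~\cite{Cai21} does. On every accepting path of the relaxed product, $D(w)$ is at most the average cost paid. Some cap is necessary for a finite construction (Section~\ref{sec:cases}).

\begin{problem}\label{prob}
For an MDP with unknown transition and labeling probabilities, find a policy $\mu$ that 1) maximizes $P(\mu)=\Pr^\mu(w\models\phi)$ over all policies, and 2) minimizes $J(\mu)=\E^\mu[V(w)]$ over all policies that satisfy 1).
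\end{problem}

If the task is infeasible, 2) ranges over all policies.

\section{Automaton Analysis}

Section~\ref{sec:work} computes $D$ with finite memory. Section~\ref{sec:product} builds the product, and Section~\ref{sec:prop} shows that it loses nothing.

\subsection{Repair Costs in Hindsight}\label{sec:work}

An \emph{accepting component} is a strongly connected component of the edge graph that contains an edge and meets $F$. A component of period $p$ splits into $p$ cyclic classes, and each of its edges leads from a class $B$ to the next class $B^{(1)}$. Let $\mathcal B$ be the set of cyclic classes of all accepting components. The map $B\mapsto B^{(1)}$ permutes $\mathcal B$. We write $B^{(t)}$ for its $t$-th iterate.

\begin{lem}\label{lem:path}
If $q\in B$, $q'\in B^{(t)}$ and $t\ge n^2$, there is a path of length exactly $t$ from $q$ to $q'$ inside their component.
\end{lem}

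\begin{proof}
Let $p$ be the period, and let $B_0$ be a class of the component with $k\le n/p$ states. The paths of length $p$ define a strongly connected aperiodic graph on $B_0$. By Wielandt's theorem~\cite{Wielandt50}, such a graph has paths of every length at least $(k-1)^2+1$ between any two vertices. Walk forward from $q$ to $B_0$, and backward from $q'$ to $B_0$, each in fewer than $p$ steps. The remaining length is a multiple of $p$. It is at least $n^2-2p+2\ge n^2/p\ge pk^2$, so the two ends can be joined.
\end{proof}

Fix $w$. For $q$ in an accepting component, let $f_t(q)$ be the least cost on $w_0\ldots w_{t-1}$ of a path of length $t$ that stays in this component and ends at $q$. The path may start anywhere. For $q\in B\in\mathcal B$ put
\begin{gather*}
\fm_t(B)=\min_{q'\in B}f_t(q'),\qquad h_t(q)=f_t(q)-\fm_t(B),\\
e_t(B)=\fm_{t+1}(B^{(1)})-\fm_t(B).
\end{gather*}
Subtracting the minimum is the classical way to determinize a min-plus automaton \cite{Mohri97,BPR14}. Here it is done within each cyclic class.

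\begin{lem}\label{lem:finite}
We have $h_t(q)\in\{0,\ldots,Wn^2\}$ and $0\le e_t(B)\le W$. Both $e_t$ and $h_{t+1}$ are functions of $(h_t,w_t)$.
\end{lem}

\begin{proof}
If $t<n^2$, then $h_t(q)\le f_t(q)\le Wn^2$. Otherwise take a path attaining $\fm_t(B)$, and use Lemma~\ref{lem:path} to redirect its last $n^2$ edges to $q$. This adds at most $Wn^2$ to its cost. Next, for $q'\in B^{(1)}$,
\[
h_{t+1}(q')+e_t(B)=\min_{q}\,\bigl[h_t(q)+c(w_t,q,q')\bigr],
\]
where $q\in B$ ranges over the predecessors of $q'$. Since $h_{t+1}$ has minimum $0$ on $B^{(1)}$, $e_t(B)$ is the minimum of the right side over $q'$. This determines $e_t$ and $h_{t+1}$, and shows $e_t\ge0$. A state $q\in B$ with $h_t(q)=0$ has a successor in $B^{(1)}$, so $e_t(B)\le W$.
\end{proof}

Let $R_t$ be the set of states reached from $q_0$ by exactly $t$ edges. Call $B$ \emph{admissible} if $B^{(u)}\cap R_u\ne\emptyset$ for some $u$. The same then holds at all later times. Define
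\[
D_B(w)=\liminf_T\frac{\fm_T(B^{(T)})}T=\liminf_T\frac1T\sum_{t<T}e_t(B^{(t)}).
\]

\begin{lem}\label{lem:D}
For every $w$, $D(w)$ is the minimum of $D_B(w)$ over admissible $B$. For each admissible $B$, an accepting relaxed run of average cost at most $D_B(w)$ can be generated so that its first $T$ edges depend only on the first $T+O(\sqrt T)$ letters.
\end{lem}

\begin{proof}
An accepting relaxed run stays in one accepting component from some time $u$ on. Hence there is an admissible $B$ with $q_t\in B^{(t)}$ for all $t\ge u$. Then
\[
\fm_T(B^{(T)})\le Wu+\sum_{u\le t<T}c(w_t,q_t,q_{t+1}),
\]
so the average cost of the run is at least $D_B(w)$.

Conversely, let $B^{(u)}\cap R_u\ne\emptyset$, and start with $u$ edges from $q_0$ into $B^{(u)}$. We visit $F$ ever more rarely, as in mean-payoff parity games~\cite{CHJ05}. Cut the remaining time into blocks, the $k$-th of length $2n^2+k$.

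For a block $[t,t')$, take a path attaining $\fm_{t'}(B^{(t')})$. Its first $t$ edges end in $B^{(t)}$, so its cost on the block is at most $\fm_{t'}(B^{(t')})-\fm_t(B^{(t)})$. The run built so far also ends in $B^{(t)}$. Extend it inside the component to $F$ by fewer than $n$ edges. By Lemma~\ref{lem:path} it can then join the chosen path at time $t+2n^2$, and it follows that path until $t'$. The extra cost is at most $2Wn^2$.

The resulting run visits $F$ in every block. Up to time $T$ there are $O(\sqrt T)$ blocks, each of length $O(\sqrt T)$. By telescoping and $e_t\ge0$, the cost up to $T$ is at most $\fm_T(B^{(T)})+O(\sqrt T)$. The edges of a block are known when the block ends.
\end{proof}

\subsection{Hindsight Product MDP}\label{sec:product}

For $0\le j<C$, the language $\{w:H(w)\le j\}$ has a B\"uchi automaton on $Q\times\{0,\ldots,j\}$. It follows any edge and adds the distance paid to its counter. Let $\mathcal D^j$ be an equivalent Rabin automaton from Fact~\ref{fact:safra}, with pairs $(E_{j,i},G_{j,i})$. Let $d^j_t$ be its state after $w_0\ldots w_{t-1}$.

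By Lemma~\ref{lem:finite}, $y_t=(d_t^0,\ldots,d_t^{C-1},R_t,h_t)$ is the state of a finite deterministic machine that reads the trace. Its product with $\M$ is an MDP $\mathcal P$ with states $x=(s,y)$ and the same policies as $\M$. We can write $e_t(B)=e(x_t,B)$.

\begin{defn}\label{def:H}
The \emph{hindsight product} $\HH$ has states $(x,\kappa)$, where $\kappa$ is a \emph{mode}, initially $\bot$. An action of $\M$ moves $x$ as in $\mathcal P$ and updates the mode as follows.
\begin{itemize}
\item The modes $\bot$ and $\dagger$ do not change.
\item A \emph{hard} mode $(j,i)$ becomes $\dagger$ if $d^j\in E_{j,i}$, and otherwise does not change. A state in this mode is \emph{marked} if $d^j\in G_{j,i}$.
\item A \emph{soft} mode $B\in\mathcal B$ becomes $B^{(1)}$. A state in this mode has cost $e(x,B)$.
\end{itemize}
In mode $\bot$ there are also $\epsilon$-actions, which leave $x$ unchanged. They switch to any hard mode, or to any soft mode $B$ with $B\cap R\ne\emptyset$. The pairs $(y,\kappa)$ are the states of the \emph{hindsight automaton}.
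\end{defn}

The hindsight automaton does not depend on $\M$. A path contains at most one $\epsilon$-action, so every policy on $\HH$ induces a policy on $\M$, which we denote by the same letter.

Let $\bar V=C+W+1$. The \emph{certified violation} $\hat V$ of a path is $j$ if the path has infinitely many marks in a mode $(j,i)$. It is $C$ plus the $\liminf$ of the average cost if the path enters a soft mode. In all other cases it is $\bar V$.

\subsection{Properties of the Hindsight Product MDP}\label{sec:prop}

\begin{lem}\label{lem:sound}
Every path of $\HH$ has $\hat V\ge V(w)$.
\end{lem}

\begin{proof}
Infinitely many marks in mode $(j,i)$ imply that $\mathcal D^j$ accepts $w$, so $V=H\le j$. A soft mode entered after $u$ letters equals $B^{(u)}$ for an admissible $B$. Then $\hat V=C+D_B\ge C+D\ge V$ by Lemma~\ref{lem:D}. Finally, $V<\bar V$ always.
\end{proof}

The agent must choose its mode after finitely many steps, although $V$ depends on the whole trace. The next lemma shows that this costs nothing. For $\eta>0$ define the strictly decreasing utility
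\[
\psi_\eta(v)=\one[v=0]+\eta(\bar V-v),\qquad 0\le v\le\bar V .
\]

\begin{lem}\label{lem:complete}
For every $\eta>0$ there is a DM policy $\pi$ on $\HH$ such that $\E^\pi[\psi_\eta(\hat V)]\ge\E^\mu[\psi_\eta(V)]$ for every policy $\mu$ on $\M$.
\end{lem}

\begin{proof}
Write $\psi=\psi_\eta$. Let $p(x,j,i)$ be the largest probability of infinitely many marks from $(x,(j,i))$. Let $g(x,B)$ be the least expected $\liminf$ average cost from $(x,B)$. The hard modes together with $\dagger$, and the soft modes, form disjoint closed parts of $\HH$. By Fact~\ref{fact:dm}, one DM policy on these parts attains all the values $p$ and $g$.

Under this policy, an $\epsilon$-action at $x$ has expected utility $\psi(j)p(x,j,i)$ or $\psi(C+g(x,B))$. Here we use that $\psi(\bar V)=0$ and that $\psi$ is affine on $[C,\bar V]$. Let $\Gamma(x)$ be the largest of these numbers over the enabled $\epsilon$-actions.

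Add to $\mathcal P$ a stop action. It leads to an absorbing goal with probability $\Gamma(x)/\psi(0)$, and otherwise to an absorbing failure state. By Fact~\ref{fact:dm}, some DM policy maximizes the probability of reaching the goal. Let $\pi$ follow it in mode $\bot$, taking a best $\epsilon$-action in place of stop. One competing policy follows $\mu$ for $t$ steps and then stops. Hence
\begin{equation}\label{eq:stop}
\E^\pi[\psi(\hat V)]\ge\E^\mu[\Gamma(x_t)]\quad\text{for all $\mu$ and $t$.}
\end{equation}

Fix $\mu$, and let $\mathcal F_t$ be generated by the history up to $x_t$. We claim that
\begin{equation}\label{eq:levy}
\liminf_t\Gamma(x_t)\ge\psi(V(w))\quad\text{almost surely under $\mu$.}
\end{equation}
Let $\Omega_{j,i,u}$ be the event that $\mathcal D^j$ avoids $E_{j,i}$ from time $u$ on and visits $G_{j,i}$ infinitely often. Given $\mathcal F_t$, the continuation of $\mu$ is a policy from $x_t$, and it can be followed in any mode. Also, $D_B$ does not depend on the first $t$ costs. So, for $t\ge u$,
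\begin{align*}
p(x_t,j,i)&\ge\Pr\nolimits^\mu(\Omega_{j,i,t}\mid\mathcal F_t)\ge\Pr\nolimits^\mu(\Omega_{j,i,u}\mid\mathcal F_t),\\
g(x_t,B^{(t)})&\le\E^\mu[D_B\mid\mathcal F_t].
\end{align*}
By L\'evy's martingale convergence theorem, the right-most terms tend almost surely to $\one[\Omega_{j,i,u}]$ and $D_B(w)$. This holds simultaneously for the countably many $j,i,u,B$.

If $V(w)=j<C$, then some $\Omega_{j,i,u}$ occurs, and so $p(x_t,j,i)\to1$. Otherwise, by Lemma~\ref{lem:D}, $V(w)=C+D_B(w)$ for an admissible $B$. The switch to $B^{(t)}$ is then enabled for all large $t$, and $\limsup_t g(x_t,B^{(t)})\le D_B(w)$. Both cases give \eqref{eq:levy}. Fatou's lemma and \eqref{eq:stop} finish the proof.
\end{proof}

\section{Learning-Based Control Synthesis}

\subsection{Reward Design}

For $\theta\in(0,1)$, the training MDP $\HH_\theta$ is $\HH$ with extra absorbing states $\top_0,\ldots,\top_{C-1}$. Each transition out of a marked state in mode $(j,i)$ is diverted to $\top_j$ with probability $\theta^2$. The learner tosses this coin during training, and omits it when the policy is executed. The reward and discount factor are
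\[
\Lambda(\top_j)=\psi_\theta(j),\quad \Lambda(x,B)=\psi_\theta(C+e(x,B)),\quad\gamma=1-\theta^4,
\]
with $\Lambda=0$ in all other states. Let $U_\theta(\pi)=(1-\gamma)\E^\pi[\sum_t\gamma^t\Lambda_t]$ be the normalized return from the initial state, and let $U_\theta^*$ be its maximum.

The coin is due to~\cite{Hahn19}, and the separation of its scale from that of the discount follows~\cite{Bozkurt20}. Weighting priorities on different scales is standard in lexicographic RL \cite{Hahn21,Bozkurt21}.

\begin{thm}\label{thm:main}
For every finite MDP $\M$ there is $\theta_0>0$ with the following property. Let $\theta<\theta_0$, and let $\pi$ be any DM policy with $U_\theta(\pi)\ge U^*_\theta-\theta^2$. When $\pi$ is executed on $\HH$:
\begin{enumerate}
\item $P(\pi)\ge P(\mu)$ for every policy $\mu$ on $\M$;
\item $J(\pi)\le J(\mu)$ for every policy $\mu$ with $P(\mu)=P(\pi)$;
\item $\hat V=V(w)$ almost surely.
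\end{enumerate}
In particular, Problem~\ref{prob} has a deterministic finite-memory solution.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By 3), the policy almost surely chooses a mode, and its choice is correct. In a hard mode $(j,i)$, the trace is exactly $j$ errors away from the task. In a soft mode, Lemma~\ref{lem:D} generates, with sublinear delay, an accepting run of the relaxed product. No accepting relaxed run on the same trace has smaller average cost, even if it is chosen with knowledge of the future.

\begin{rem}
The threshold $\theta_0$ depends on $\M$, and we give no explicit bound on it. Some dependence is unavoidable for 1). A threshold valid for all MDPs would make every LTL objective PAC-learnable, which is false~\cite{Yang22}.
\end{rem}

For the long-run rate alone, no parameter is needed.

\begin{cor}\label{cor:avg}
Delete the Rabin automata and the hard modes from $\HH$. Give reward $W+1-e(x,B)$ in soft modes and $0$ in mode $\bot$. In every finite MDP, every DM policy that maximizes the expected long-run average reward minimizes $\E^\mu[D(w)]$ over all policies $\mu$.
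\end{cor}

\begin{proof}
The proofs of Lemmas~\ref{lem:sound} and~\ref{lem:complete} apply with $C=0$, $V=D$ and $\psi(v)=\bar V-v$. Where no $\epsilon$-action is enabled, omit the stop action and put $\Gamma=0$. Averages converge almost surely in a finite Markov chain, so a DM policy $\pi$ has expected average reward $\E^\pi[\psi(\hat V)]$. A maximizer therefore satisfies $\E^\pi[\psi(D)]\ge\E^\pi[\psi(\hat V)]\ge\E^\mu[\psi(D)]$ for every $\mu$.
\end{proof}

\subsection{Model-Free Reinforcement Learning}

The MDP $\HH_\theta$ is finite, has a constant discount factor, and can be simulated on the fly from observations of $\M$.

\begin{cor}\label{cor:learn}
(a) Let $\theta<\theta_0$. Run Q-learning on $\HH_\theta$ with step sizes that satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ at every state-action pair. Almost surely, from some time on, every greedy DM policy solves Problem~\ref{prob}.

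(b) Given a sampler for $p_S$ and no knowledge of $\theta_0$, a model-free learner can output a sequence of policies of which almost surely all but finitely many solve Problem~\ref{prob}.
\end{cor}

\begin{proof}
(a) The Q-values converge almost surely to the optimal ones~\cite{Tsitsiklis94}. There are finitely many of them, so eventually only optimal actions are greedy. Apply Theorem~\ref{thm:main}.

(b) On a finite discounted MDP with a sampler, phased Q-learning returns a DM policy of any prescribed accuracy with any prescribed confidence~\cite{KS98}. At stage $k\ge2$, run it on $\HH_{1/k}$ with accuracy $k^{-2}$ and failure probability $k^{-2}$. Apply the Borel--Cantelli lemma and Theorem~\ref{thm:main}. A schedule of this kind is used in~\cite{Le24}.
\end{proof}

\textbf{Complexity Analysis: }
There are $2^n$ values of $R$, at most $(Wn^2+1)^n$ values of $h$, and $O(C^2n)$ modes. With Fact~\ref{fact:safra}, the hindsight automaton has at most
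\[
2^{O(C^2n\log(2Cn))}\,(Wn^2+1)^n
\]
states. This is $2^{O(n\log n)}$ for fixed $C$ and for $W$ polynomial in $n$. Since $\A$ may be nondeterministic, this is doubly exponential in $|\phi|$, as a Rabin automaton is in the worst case. The order of the exponent cannot be improved.

\begin{thm}\label{thm:lower}
For every even $m\ge4$ there are an LTL formula of size $O(m)$ over five propositions, a deterministic automaton for it with $n=2m$ states that are all accepting, and an MDP with $O(m^4)$ states, with the following property. For all $r,\beta,C$, the task is infeasible, and every policy $\mu$ with fewer than $(m/8)^{(m-1)/2}$ memory states has
\[
J(\mu)\ge\min_{\mu'}J(\mu')+\frac1{2m^4}.
\]
The same gap holds for $\E^\mu[D(w)]$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Discounted and average rewards on a finite product have memoryless optimal policies. On a product with an $N$-state machine, these are policies with $N$ memory states. So every machine with the guarantee of Theorem~\ref{thm:main} or Corollary~\ref{cor:avg} needs $2^{\Omega(n\log n)}$ states in the worst case. This holds even if the machine is randomized, has moves chosen by the agent, and has rewards tailored to the MDP.

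\section{Case Studies}\label{sec:cases}

The following cases are solved analytically.

\textbf{Case 1: }
In Example~\ref{ex:wrong}, action 1 has $J=1$ and action 2 has $J=C+\beta/4$. The policy of Theorem~\ref{thm:main} takes action 1.

\textbf{Case 2: }
Let $\phi=\Diamond(\mathtt a\land\Diamond\mathtt b)$, where $\mathtt a$ can be reached surely and $\mathtt b$ is unreachable, as in~\cite{Cai21}. A trace has $H=1$ if it visits $\mathtt a$, and $H=2$ otherwise. For $C\ge2$, the policy of Theorem~\ref{thm:main} visits $\mathtt a$ almost surely.

\textbf{Case 3: }
The cap cannot be removed. Let $\phi=\Box\lnot\mathtt a\lor\Box\lnot\mathtt b$. The MDP emits $X$ letters $\{\mathtt a\}$, with $X$ uniform on $\{2,4,\ldots,2k\}$, and passes through one fixed unlabeled state. It then emits $Y$ letters $\{\mathtt b\}$, with $Y$ independent and uniform on $\{1,3,\ldots,2k-1\}$. The agent chooses which of the two letters is emitted $2k$ more times, and all later labels are empty.

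The two choices give $H=Y$ and $H=X$. Suppose that two values $X'<X''$ can lead to the same memory state at the fixed state. Then $Y=X'+1$ causes a wrong choice with positive probability. So minimizing $\E[H]$ needs $k$ memory states, and no finite machine does it for this formula in all MDPs.

\section{Conclusions}

One discounted reward maximizes the probability of satisfying an LTL task and, subject to this, exactly minimizes its violation in hindsight. The automaton that makes this possible has $2^{\Theta(n\log n)}$ states in the worst case, and the relaxed product is too small for the purpose. Explicit bounds on $\theta_0$ and continuous state spaces are left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a DM policy $\pi$ on $\HH$, put $a(\pi)=\Pr^\pi(\hat V=0)$ and $b(\pi)=\bar V-\E^\pi[\hat V]$. Then $\E^\pi[\psi_\eta(\hat V)]=a(\pi)+\eta b(\pi)$. We first show that
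\begin{equation}\label{eq:expand}
U_\theta(\pi)=a(\pi)+\theta b(\pi)+o(\theta)\quad\text{as }\theta\to0.
\end{equation}
Draw a path of the finite Markov chain that $\pi$ induces on $\HH$. Then toss independent coins at its marks to obtain a path of $\HH_\theta$. Let $\nu$ be the number of marks on the first path. Let $\tau$ be the time at which the second path reaches some $\top_j$. All rewards lie in $[0,1+\bar V]$.

\textbf{Case 1:} The path enters a soft mode. It has no marks, and from then on its rewards are $\theta(W+1-e)$. In a finite Markov chain the averages of $e$ converge almost surely, so their Abel means converge to the same limit as $\gamma\to1$. By bounded convergence, these paths contribute $\E^\pi[\psi_\theta(\hat V);\text{soft}]+o(\theta)$.

\textbf{Case 2:} The path enters no soft mode and $\nu<\infty$. Here $\psi_\theta(\hat V)=0$. Almost surely, all marks of such a path are at transient states, so $\E[\nu;\nu<\infty]$ is finite. A reward is earned only if some coin succeeds. These paths therefore contribute at most $(1+\bar V)\theta^2\E[\nu;\nu<\infty]=O(\theta^2)$.

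\textbf{Case 3:} $\nu=\infty$. Then $\tau<\infty$ almost surely, and the normalized return is $\gamma^\tau\psi_\theta(\hat V)$. The chain enters a recurrent class in finite expected time. In a recurrent class with a marked state, the expected time to the next mark is bounded. Hence the time $T_k$ of the $k$-th mark satisfies $\E[T_k+1;\nu=\infty]\le Kk$, with $K$ independent of $k$ and $\theta$. The index of the first successful coin is independent of the path and has mean $\theta^{-2}$. Thus
\[
\E[1-\gamma^\tau;\nu=\infty]\le\theta^4\,\E[\tau;\nu=\infty]\le K\theta^2 .
\]
These paths contribute $\E^\pi[\psi_\theta(\hat V);\nu=\infty]+O(\theta^2)$.

Adding the three cases gives \eqref{eq:expand}.

Call a DM policy \emph{best} if it maximizes $(a,b)$ lexicographically among DM policies. There are finitely many DM policies. So there are $\eta_0,\lambda>0$ such that, for all $\eta<\eta_0$, the value of $a+\eta b$ at a best policy exceeds its value at every DM policy that is not best by at least $\lambda\eta$. By \eqref{eq:expand}, there is $\theta_0$ such that, for $\theta<\theta_0$, every DM policy that is not best has
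\[
U_\theta\le U_\theta^*-\lambda\theta/2<U_\theta^*-\theta^2 .
\]
The policy $\pi$ in the theorem is therefore best, and it maximizes $a+\eta b$ among DM policies for every $\eta<\eta_0$.

Lemmas~\ref{lem:sound} and~\ref{lem:complete} now give, for all $\eta<\eta_0$ and all $\mu$,
\begin{equation}\label{eq:chain}
\E^\pi[\psi_\eta(V)]\ge\E^\pi[\psi_\eta(\hat V)]\ge\E^\mu[\psi_\eta(V)].
\end{equation}
Comparing the outer terms yields $P(\pi)-\eta J(\pi)\ge P(\mu)-\eta J(\mu)$. Letting $\eta\to0$ proves 1). If $P(\mu)=P(\pi)$, the same inequality proves 2). For $\mu=\pi$, both inequalities in \eqref{eq:chain} are equalities. Since $\hat V\ge V$ and $\psi_\eta$ is strictly decreasing, 3) follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We store $m-1$ random numbers in the repair costs and then make the agent answer a question about one of them, as in the index problem of one-way communication.

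\textbf{The task.}
The propositions are $\mathtt x,\mathtt z,\mathtt u_0,\mathtt u_1,\mathtt u_2$. Let $\mathtt U_j$ say that $\mathtt u_j$ holds and the other two $\mathtt u$'s do not. A \emph{short tile} is a word of length $m$ whose first letter satisfies $\mathtt U_1\land\lnot\mathtt x$ and whose other letters satisfy $\mathtt U_0$. A \emph{long tile} is a word of length $m+1$ whose first letter satisfies $\mathtt U_2\land\lnot\mathtt z$ and whose other letters satisfy $\mathtt U_0\land\lnot\mathtt z$. Let $\Lang$ consist of the infinite concatenations of tiles.

The automaton consists of two cycles, of lengths $m$ and $m+1$, that share only the initial state. It is deterministic and has $2m$ states, all accepting. The formula says that $\mathtt U_1\lor\mathtt U_2$ holds initially, and that each $\mathtt U_1$ or $\mathtt U_2$ starts the corresponding tile, followed by $\mathtt U_1\lor\mathtt U_2$. With nested next operators it has size $O(m)$.

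No $\mathtt u_j$ will ever hold in the MDP. Hence $H=\infty$ and $V=C+D$ on every trace. A relaxed run is a partition of time into short and long intervals, which we also call tiles. Each step costs $\beta$. It costs a further $\beta$, called a \emph{penalty}, if it starts a short tile while $\mathtt x$ holds, or lies in a long tile while $\mathtt z$ holds.

\textbf{The MDP.}
Time is divided into \emph{frames} of $m$ steps, with positions $0,\ldots,m-1$. The MDP repeats the following \emph{epoch}, with independent uniform draws. The proposition $\mathtt z$ holds exactly in stages 2--7, and $\mathtt x$ holds only where stated.
\begin{enumerate}
\item There are $m+1$ frames of rest.
\item There is one frame of padding.
\item For $j=1,\ldots,m-1$ in turn, $X_j\in\{2,4,\ldots,m\}$ is drawn and $m$ frames follow. In the first $X_j$ of them, $\mathtt x$ holds at position $j$.
\item There is one frame in which the state records only the time within the epoch.
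\item An index $i\in\{1,\ldots,m-1\}$ and a value $X_0\in\{1,3,\ldots,m-1\}$ are drawn, and $m$ frames follow. In the first $X_0$ of them, $\mathtt x$ holds at position $0$.
\item The agent chooses $\ell\in\{0,i\}$. For $m$ frames, $\mathtt x$ holds at every position except $\ell$.
\item There is one frame of padding.
\end{enumerate}
The agent has no other choice. An epoch has length $T_m=m(m^2+2m+4)\le2m^3$. The state holds the time within the epoch and only the variables in current use, namely $X_j$, or $(i,X_0)$, or $\ell$. This gives $O(m^4)$ states.

\textbf{The violation.}
Every tiling pays at least $X_\ell$ penalties in each epoch. Indeed, a long tile that meets stages 3--6 lies within stages 2--7, and pays $m+1>X_\ell$ penalties. If there is no such tile, stages 3--6 are covered by consecutive short tiles, which all start at one position $j$. They pay $X_j+m\one[j\ne\ell]\ge X_\ell$ penalties.

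One tiling attains this bound in all epochs at once. In each epoch, cover stages 2--7 by short tiles that start at position $\ell$. Each remaining gap lies in a rest stage and has length at least $m(m+1)-2(m-1)>m(m-1)$. Every such length is a sum of $m$'s and $(m+1)$'s, so the gaps can be tiled without penalty. Therefore
\begin{equation}\label{eq:Dlower}
D(w)=\beta+\frac{\beta}{T_m}\liminf_{K\to\infty}\frac1K\sum_{k=1}^K X_\ell^{[k]},
\end{equation}
where $X_\ell^{[k]}$ is the value of $X_\ell$ in epoch $k$. An optimal policy always picks the smaller of $X_0$ and $X_i$. For it, the limit in \eqref{eq:Dlower} is $\E[\min(X_0,X_i)]$ almost surely.

\textbf{The memory bound.}
Consider a policy with $N$ memory states, and condition on everything before some epoch. Let $\varepsilon$ be the probability that it picks the larger of $X_0$ and $X_i$ in that epoch. Let $Z$ be its memory state at the start of stage 4, and let $X=(X_1,\ldots,X_{m-1})$. The pair $(i,X_0)$ is independent of $(X,Z)$. Given $(Z,i,X_0)$, the choice $\ell$ is independent of $X$.

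For each $j\ge1$ and each odd $v<m$, answer the question ``is $X_j<v$?'' by its more likely answer given $Z$. This errs no more often than the policy does when $(i,X_0)=(j,v)$. So its error probability, averaged over $(j,v)$, is at most $\varepsilon$. The $m/2$ answers for $j$ determine $X_j$ if all of them are right. By the union bound, each $X_j$ can thus be guessed from $Z$, with error probabilities $\varepsilon_j$ whose average is at most $m\varepsilon/2$.

Write $\Ent$ for entropy in bits. Fano's inequality gives $\Ent(X_j\mid Z)\le1+\varepsilon_j\log_2(m/2)$. Hence
\begin{align*}
\log_2N&\ge\Ent(X)-\sum_{j=1}^{m-1}\Ent(X_j\mid Z)\\
&\ge(m-1)\Bigl[\Bigl(1-\frac{m\varepsilon}2\Bigr)\log_2\frac m2-1\Bigr].
\end{align*}
If $\varepsilon\le1/m$, this gives $N\ge(m/8)^{(m-1)/2}$.

With fewer memory states we therefore have $\varepsilon>1/m$ in every epoch, whatever the past. Since $|X_0-X_i|\ge1$, the conditional mean of $X_\ell$ is at least $\E[\min(X_0,X_i)]+1/m$. By the strong law for bounded martingale differences, the $\liminf$ in \eqref{eq:Dlower} is almost surely at least this number. So both $\E[D]$ and $J$ exceed their minima by at least $\beta/(mT_m)\ge1/(2m^4)$. \hfill$\square$

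\end{document}
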